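\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{axiom}{\sc Axiom}
\newtheorem{defn}{\sc Definition}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{proposition}{\sc Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{\bf Revealed Bayesian Persuasion with\\ Known and Unknown Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How much must an analyst know about a decision maker to test whether
she is being optimally persuaded? Mensch (2025) gives a test for finitely many
states and known receiver payoffs, through a linear system that can be
exponentially large. For known receiver payoffs and finitely many actions, I
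give an axiom that applies on any state space, and can be checked in
polynomial time on a finite one. I then drop the assumption that the
receiver's payoffs are known. With finitely many states, the resulting exact
test takes polynomial time for each fixed number of actions. Without a bound
on the number of actions, the problem is complete for the existential theory
of the reals, even with two states and a known sender. Finally, with finitely
many states, known receiver payoffs, and only unconditional choice
frequencies, testing is NP-complete in general and polynomial for
state-independent senders.
\end{abstract}

\section{Introduction}

In the model of Kamenica and Gentzkow (2011), a sender designs the information
on which a decision maker (DM) acts. Mensch (2025) was the first to
characterize the finite choice datasets that this model can produce. His
analyst sees the DM's choice probabilities in each state, across several
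menus. The hypothesis is that a single sender lies behind all of these
choices, and that he releases information only when he strictly gains from
doing so. Mensch's Theorem 1 shows that this hypothesis is equivalent to two
axioms, No Improving Action Switches (NIAS) and No Balanced Prior/Outer Point
Signals (NBPS).

That theorem has three limitations. First, NBPS is written in terms of the
extreme points of the DM's best-response regions. It therefore needs finitely
many states, and its size can be exponential in their number (see his Remark
2). Second, the analyst must know the DM's payoffs. Third, she must see choices
conditional on the state. Mensch poses the removal of the last two
requirements as open questions (his Sections 8.4 and 9). In this paper, I
remove the first limitation and determine what it costs to remove each of the
others. The set of actions is finite throughout.

I begin with known receiver payoffs. Theorem \ref{known} replaces NBPS with an
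axiom that I call ``No Costless Silence.'' It says that the sender cannot stay
silent part of the time without a proportionate change in the pooled choice
data. The axiom applies on an arbitrary state space, and its best constant is
the sharp bound on the gain that a normalized sender can obtain in every
informative menu. With finitely many states, it is one linear program of
polynomial size.

My main results concern a DM whose payoffs are unknown or only partly known,
with finitely many states. Theorem \ref{unknown} gives a necessary and
sufficient condition in terms of the shadow prices of obedience. The number of
variables in this condition does not depend on the number of states. I use
this to obtain an exact test that runs in polynomial time for each fixed
number of actions.

Theorem \ref{universal} shows why the number of actions matters. With just two
states and menus of at most four actions, choice data can impose any system of
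weak rational polynomial inequalities on normalized receiver payoffs in a box.
This holds whether or not the sender's payoffs are known. Testing is therefore
as hard as deciding whether a system of polynomial equations has a real
solution. Moreover, some datasets with rational probabilities can be explained
only by irrational payoffs. So no system of linear inequalities with rational
coefficients, in the style of Afriat (1967), can describe the rationalizing
receivers in general.

Theorem \ref{marginal} treats data that record only how often each action is
taken. The table summarizes the results for finitely many states.

\begin{center}
\begin{tabular}{llll}
\hline
Data & Receiver payoffs & Restriction & Complexity\\
\hline
State-dependent & known & none & polynomial\\
State-dependent & unknown & fixed number of actions & polynomial\\
State-dependent & unknown & none & $\ER$-complete\\
Marginal & known & state-independent sender & polynomial\\
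Marginal & known & none & NP-complete\\
\hline
\end{tabular}
\end{center}

\section{Related Literature}

The closest work is Mensch (2025). I take from it the model, the notion of
nontrivial persuasion, and the idea of refuting the model by a
payoff-preserving rearrangement that puts weight on the prior. His
rearrangements use the outer points of Lipnowski and Mathevet (2017). Mine use
obedience constraints, as in Bergemann and Morris (2016) and Dughmi and Xu
(2016), which makes the finite case a problem of inverse linear optimization
(Ahuja and Orlin, 2001). The extension to general state spaces adapts the
bounded steepness condition of Gale (1967), which Dworczak and Kolotilin (2019)
apply to the problem of a sender with known payoffs.

NIAS is due to Caplin and Martin (2015). Caplin and Dean (2015) and Denti
(2022) combine it with further axioms to characterize costly attention.
Jakobsen (2021, 2024) axiomatizes persuasion and identifies both parties'
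preferences, but from behavior on a rich domain rather than a finite dataset.
Rehbeck (2023) and Doval et al.\ (2024) ask whether marginal choice
frequencies can arise from some information structure. They do not ask whether
that structure is optimal for a sender.

Quantifier elimination was brought to revealed preference by Brown and Matzkin
(1996). NP-completeness is known for tests of general equilibrium (Cherchye et
al., 2011) and of collective households (Talla Nobibon et al., 2016). Theorem
\ref{universal} is a universality theorem in the tradition of Mn\"ev (1988),
and is modeled on the results of Abrahamsen et al.\ (2018) for the art gallery
problem. I use their normal form for polynomial systems, as well as the
classical idea, due to von Staudt, of doing arithmetic with intersecting
lines.

\section{Preliminaries}

The state $\omega$ is drawn from a probability space $(\Omega,p_0)$, with
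expectation $\E$. Functions that agree almost surely are identified. If
$\Omega$ is finite, it has $N$ elements and $p_0$ has full support. The set of
actions $X$ is finite. The payoffs of the sender and the DM are bounded
measurable functions $u,v:X\times\Omega\to\R$. For integrable $f$, write
$\langle u,f\rangle=\sum_a\E[u(a,\omega)f(a,\omega)]$.

A \emph{rule} for a menu $A\subset X$ is a measurable map
$\rho:\Omega\to\Delta(A)$, extended by zero outside $A$. It is
\emph{obedient} if
\begin{equation}\label{obey}
\E\big[\rho(a|\omega)\,(v(a,\omega)-v(b,\omega))\big]\geq0
\qquad\forall a,b\in A.
\end{equation}
A \emph{dataset} consists of a rule $\sigma_A$ for each menu $A$ in a
collection $\mathcal{A}$. Menu $A$ is \emph{informative} if $\sigma_A$ is not
constant in $\omega$. Its \emph{defaults} are the actions in
$D_A=\arg\max_{a\in A}\E[v(a,\omega)]$, and the sender's \emph{gain} in it is
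\[
\langle u,\sigma_A\rangle-\max_{a\in D_A}\E[u(a,\omega)].
\]

\begin{defn}
The pair $(u,v)$ \emph{rationalizes} the dataset if each $\sigma_A$ is
obedient and maximizes $\langle u,\cdot\rangle$ among obedient rules for $A$,
and the gain is strictly positive in every informative menu. The dataset is
\emph{consistent} if it is rationalized by a pair that agrees with what the
analyst knows about payoffs.
\end{defn}

For finite $\Omega$ and known $v$, this is Mensch's consistency with
nontrivial Bayesian persuasion.

Suppose $\Omega$ is finite. Let $u_a(p)$ and $v_a(p)$ be the expected payoffs
from $a$ at belief $p$. The \emph{cell} $C_{A,a}$ is the set of beliefs at
which $a$ is optimal for the DM in $A$. An action is \emph{chosen} from $A$ if
it has positive probability under $\sigma_A$. Its \emph{revealed posterior}
$p_{A,a}$ is then the distribution of the state given that choice. The
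following duality is standard (Kamenica and Gentzkow, 2011; Kolotilin, 2018).

\begin{lemma}\label{dual}
Let $\Omega$ be finite and $\sigma_A$ obedient. The following are equivalent.
\begin{enumerate}[(i)]
\item $\sigma_A$ is optimal for the sender.
\item There are $\mu_A(a,b)\geq0$, equal to zero where (\ref{obey}) is slack,
such that whenever $\sigma_A(a|\omega)>0$, action $a$ maximizes over $A$ the
\emph{virtual payoff}
\begin{equation}\label{virtual}
u(a,\omega)+\sum_{b\in A}\mu_A(a,b)\,[v(a,\omega)-v(b,\omega)].
\end{equation}
\item There is an affine function $\lambda$ with $\lambda\geq u_a$ on $C_{A,a}$
for every $a\in A$, and $\lambda(p_{A,a})=u_a(p_{A,a})$ for every chosen $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) and (ii) are equivalent by linear programming duality. Given (ii), let
$\lambda(p)$ be the expectation under $p$ of the maximal virtual payoff; this
satisfies (iii). Given (iii), averaging over posteriors shows that each
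obedient rule yields at most $\lambda(p_0)$, and that $\sigma_A$ yields exactly
$\lambda(p_0)$.
\end{proof}

I call $\lambda$ a \emph{certificate}. In statements about computation,
$\Omega$ is finite and the inputs are explicitly listed rational numbers. The
class $\ER$ consists of the problems that reduce in polynomial time to deciding
whether a Boolean combination of rational polynomial inequalities has a real
solution. It contains NP.

\section{Illustrative Examples}\label{examples}

Two examples show what choices reveal about an unknown receiver. Both are used
in the proofs. Let $\Omega=\{-1,1\}$ with a uniform prior, and identify a
belief with its mean $z\in[-1,1]$. The prior is $z=0$, payoffs are affine in
$z$, and cells are intervals. A nonnegative affine function on an interval
that vanishes at an interior point is zero. Hence, for any certificate,
\begin{equation}\label{interior}
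\text{if $a$ is chosen at a posterior interior to its cell, then }u_a=\lambda.
\end{equation}
If such an $a$ is a default, the gain is zero. So in a rationalized
informative menu, a chosen default must be chosen at an endpoint of its cell.

\medskip
\noindent\textbf{Example 1:} In the menu $\{a,s\}$, action $a$ is chosen at
posterior $-1$ and $s$ at posterior $\hat z\in(0,1)$. Call this observation
$T(a,s,\hat z)$. Suppose $u_a$ and $u_s$ are constants. Then $(u,v)$
rationalizes the observation if and only if
\begin{equation}\label{tie}
u_s>u_a,\qquad v_s-v_a\text{ is strictly increasing},\qquad
v_s(\hat z)=v_a(\hat z).
\end{equation}
For necessity, let $d=v_s-v_a$. Obedience gives $d(-1)\leq0\leq d(\hat z)$, so
$d$ is nondecreasing. If $d(0)\geq0$, then $s$ is a default chosen in the
interior of its cell, which is impossible. Thus $d(0)<0$, so $d$ is strictly
increasing and $a$ is the default. A positive gain then requires $u_s>u_a$. If
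$d(\hat z)>0$, then (\ref{interior}) gives $\lambda=u_s$, contradicting
$\lambda(-1)=u_a$. For sufficiency, the line through $(-1,u_a)$ and
$(\hat z,u_s)$ is a certificate, and it exceeds $u_a$ at the prior.

\medskip
Example 1 reveals a linear equation in $v$. Actions that are never chosen can
reveal something nonlinear.

\medskip
\noindent\textbf{Example 2:} A menu has four actions, which pay the sender
$-32$, $-1$, $0$, and $1$ in both states. Their respective cells are
\[
[-1,-\alpha],\quad[-\alpha,0],\quad[0,\beta],\quad[\beta,1],
\]
where $\frac1{32}\leq\alpha<1$ and $0<\beta<1$. The third action is always
chosen. A certificate must have the form $\lambda(z)=cz$, with $c\beta\geq1$
and $c\alpha\leq1$. This requires $\beta\geq\alpha$, and in that case
$c=1/\alpha$ works. So the observation is rationalized exactly when
$\beta\geq\alpha$.

\medskip
Each threshold in Example 2 is a ratio of differences in the DM's payoffs. The
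sender's silence therefore reveals a comparison between two such ratios. This
is the source of the difficulty with unknown receivers.

\section{Rationalization with a Known Receiver}\label{secknown}

\subsection{Axiomatization}

Let $v$ be known and $\Omega$ arbitrary. The analyst knows that $u\in\U$, where
$\U$ is either the space of all bounded payoffs or a finite-dimensional
subspace of it. Examples of the latter are state-independent payoffs and
payoffs that are affine in a state $\omega\in[0,1]$. Define
\[
\|f\|_\U=\sup\{\langle u,f\rangle:\ u\in\U,\ |u|\leq1\}.
\]
For an unrestricted sender, this is the $L^1$ norm $\sum_a\E|f(a,\omega)|$.

\begin{axiom}[NIAS]
Every $\sigma_A$ is obedient.
\end{axiom}

The second axiom compares the data with alternatives in which the sender
sometimes says nothing.

\begin{defn}
A \emph{plan} specifies, for each menu $A$, measurable functions
$y_A(a|\cdot)\geq0$ that satisfy (\ref{obey}), and numbers
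$\epsilon_A(a)\geq0$, such that
\[
\sum_{a\in A}[y_A(a|\omega)+\epsilon_A(a)]=1\qquad\forall\omega,
\]
and $\epsilon_A(a)=0$ unless $A$ is informative and $a\in D_A$. Its
\emph{silence} and \emph{discrepancy} are
\[
|\epsilon|=\sum_{A}\sum_{a\in A}\epsilon_A(a),\qquad
\delta(a,\omega)=\sum_{A\ni a}
[y_A(a|\omega)+\epsilon_A(a)-\sigma_A(a|\omega)].
\]
\end{defn}

Here $\epsilon_A(a)$ is the probability that the sender is silent and the DM
takes default $a$. The discrepancy compares the plan with the data after the
menus have been pooled.

\begin{axiom}[No Costless Silence (NCS)]
There is $\gamma>0$ such that every plan satisfies
$\|\delta\|_\U\geq\gamma|\epsilon|$.
\end{axiom}

\subsection{Characterization}

\begin{theorem}\label{known}
Let $v$ be known, and let $\U$ be as above.
\begin{enumerate}[(i)]
\item On any state space, a dataset is consistent if and only if it satisfies
NIAS and NCS. More precisely, under NIAS, NCS holds with a given $\gamma>0$ if
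and only if some rationalizing $u\in\U$ with $|u|\leq1$ has gain at least
$\gamma$ in every informative menu.
\item If $\Omega$ is finite, NCS holds if and only if no plan has
$\|\delta\|_\U=0$ and $|\epsilon|>0$. Given a rational basis of $\U$,
consistency can be decided in polynomial time, by checking NIAS and solving one
linear program in at most $(N+1)\sum_A|A|$ variables.
\end{enumerate}
\end{theorem}

The logic of necessity is that of NBPS. Silence in an informative menu lowers
the sender's total payoff, and this total depends only on pooled choices. So
silence must show up in the pooled data. Sufficiency follows by separation,
with the separating functional serving as the sender's payoff.

\medskip
\noindent\textbf{Remark 1:} The saving over NBPS can be exponential. Let $N$ be
even. Take a safe action paying $0$ and, for each state, a bet that pays
$N/2-1$ in that state and $-1$ otherwise. The cell of the safe action is
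$\{p:\max_\omega p(\omega)\leq2/N\}$, which has $\binom{N}{N/2}$ extreme
points. With $N=40$, NBPS involves more than $10^{11}$ outer points. The
program in Theorem \ref{known} has at most $41^2$ variables.

\section{Rationalization with an Unknown Receiver}\label{secunknown}

\subsection{Axiomatization}

Now let $\Omega$ be finite. For each state, the analyst knows only that the
vector $\zeta_\omega=(u(\cdot,\omega),v(\cdot,\omega))$ lies in a polyhedron
$Z_\omega$, given by finitely many weak linear inequalities. This covers
complete ignorance, interval bounds on payoffs, a known receiver, and the case
of Mensch's Section 8.4, in which only the sender is known.

The conditions of Lemma \ref{dual} are now bilinear in $\mu$ and $v$, and
involve a number of unknowns that grows with $N$. However, the states interact
only through $\mu$ and through the \emph{payoff table} $t$, whose entries are
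\[
t^u_A(a,b)=\E[\sigma_A(a|\omega)u(b,\omega)],\qquad
t^v_A(a,b)=\E[\sigma_A(a|\omega)v(b,\omega)]
\]
for $A\in\mathcal{A}$ and $a,b\in A$. Thus
$t=\sum_\omega L_\omega\zeta_\omega$, where the linear maps $L_\omega$ are
determined by the data. Call an arbitrary pair $(\mu,t)$ \emph{admissible} if:
\begin{enumerate}[(a)]
\item $\mu_A(a,b)\geq0$ and $t^v_A(a,a)\geq t^v_A(a,b)$ for all $A,a,b$, with
at least one of the two an equality;
\item in each informative menu $A$, every $b\in A$ that maximizes
$\sum_at^v_A(a,b)$ satisfies $\sum_at^u_A(a,b)<\sum_at^u_A(a,a)$.
\end{enumerate}
Let $Z_\omega(\mu)$ be the set of $\zeta\in Z_\omega$ for which, in every menu,
each action with $\sigma_A(a|\omega)>0$ maximizes (\ref{virtual}). This is a
polyhedron. For a vector $q$ of weights on the entries of the table, let
\[
h_\omega(\mu,q)=\sup\{q\cdot L_\omega\zeta:\ \zeta\in Z_\omega(\mu)\}.
\]

\begin{axiom}[Supportable Shadow Prices (SSP)]
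There is an admissible $(\mu,t)$ such that every $Z_\omega(\mu)$ is nonempty
and
\begin{equation}\label{ssp}
q\cdot t\leq\sum_{\omega}h_\omega(\mu,q)\qquad\forall q.
\end{equation}
\end{axiom}

In words, $h_\omega$ is the most that state $\omega$ can contribute to a
weighted sum of table entries, given that $\mu$ must explain the choices in
that state. SSP asks for an admissible table that never demands more than the
states can jointly supply.

\subsection{Main Theorems}

\begin{theorem}\label{unknown}
Let $\Omega$ be finite, and let the analyst's knowledge be given by polyhedra
$(Z_\omega)_{\omega\in\Omega}$. A dataset is consistent if and only if it
satisfies SSP. For each fixed $|X|$, this can be decided in time polynomial in
the size of the input, including the number of states.
\end{theorem}

The equivalence follows quickly from duality. Its use is that the dimension of
$(\mu,t,q)$ is bounded in terms of $|X|$ alone. The proof divides the space of
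$(\mu,q)$ into polynomially many regions, on each of which (\ref{ssp}) is a
single polynomial inequality.

One would prefer a linear test, with no bound on $|X|$. The next theorem shows
what stands in the way. Write $\bar v(a)=\E[v(a,\omega)]$. Given actions
$o,a_0,\dots,a_k$ with $\bar v(a_0)>\bar v(o)$, define the normalized payoffs
\[
\theta_i(v)=\frac{\bar v(a_i)-\bar v(o)}{\bar v(a_0)-\bar v(o)},
\qquad i=1,\dots,k.
\]

\begin{theorem}\label{universal}
\leavevmode
\begin{enumerate}[(i)]
\item Let $S\subset[1,2]^k$ be a finite union of sets, each defined by
finitely many weak polynomial inequalities with rational coefficients. There
is a dataset with two equally likely states, rational probabilities, and menus
of at most four actions, together with actions $o,a_0,\dots,a_k$ and a
state-independent payoff $u^*$, such that:
\begin{enumerate}[(a)]
\item every rationalizing pair $(u,v)$ has $\bar v(a_0)>\bar v(o)$ and
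$\theta(v)\in S$;
\item every point of $S$ equals $\theta(v)$ for some $v$ such that $(u^*,v)$
rationalizes the dataset.
\end{enumerate}
\item With finite $\Omega$ and unknown $v$, deciding consistency is
$\ER$-complete. This holds whether $u$ is unrestricted, required to be
state-independent, or given. Each version remains $\ER$-complete with two
equally likely states and menus of at most four actions.
\end{enumerate}
\end{theorem}

The proof uses copies of Example 1 to impose linear equations on $v$, and
copies of Example 2 to multiply. A further family of menus forces any
rationalizing sender to agree with $u^*$ on the relevant actions, up to
normalization, whatever $v$ may be. This is why one dataset serves for both a
known and an unknown sender.

\medskip
\noindent\textbf{Remark 2:} Take $S=\{\sqrt2\}$. The resulting dataset is
rational and consistent, yet no rational $v$ rationalizes it. A feasible finite
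system of weak and strict linear inequalities with rational coefficients has a
rational solution. So no such system, and no finite union of such systems,
describes the rationalizing payoffs, even with auxiliary variables. This
conclusion needs no assumption from complexity theory. In addition, part (ii)
implies that Theorem \ref{unknown} cannot be made polynomial in $|X|$ unless
$\mathrm{P}=\ER$, and hence $\mathrm{P}=\mathrm{NP}$.

\subsection{Partial identification}

With a known receiver, the rationalizing senders form a convex set (Mensch,
2025, Section 5.3). Theorem \ref{universal} shows that this has no counterpart
when the roles are reversed. The identified set for $\theta(v)$ is exactly $S$,
which can be a circle, or have any finite number of connected components.

There is, however, a linear test in the familiar case of a single menu and a
known sender who cares only about the action.

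\begin{proposition}\label{single}
Let $\Omega$ be finite, $\mathcal{A}=\{A\}$, $v$ unknown, and $u$ known and
state-independent. Suppose $\langle u,\sigma_A\rangle\neq u(a)$ for every
chosen $a$. The dataset is consistent if and only if there is
$\lambda\in\R^\Omega$ with
\[
\lambda(\omega)\geq\min_{b\in A}u(b)\ \text{ for all }\omega,\qquad
\lambda\cdot p_{A,a}=u(a)\ \text{ for every chosen }a.
\]
\end{proposition}

Thus the sender's payoff from each chosen action must be the conditional mean
of a single score, and the score must never fall below his worst payoff.

\section{Marginal Data}\label{secmarginal}

Return to a known receiver, but suppose that the analyst sees only the
frequencies $\nu_A(a)=\E[\sigma_A(a|\omega)]$. A \emph{completion} is a dataset
with these frequencies. The marginal data are \emph{consistent} if some
completion is.

When $\U$ is the space of state-independent payoffs,
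$\|\delta\|_\U=\sum_a|\E[\delta(a,\omega)]|$, which depends on the data only
through $\nu$. Let \emph{marginal NCS} be NCS for this $\U$, with a menu
counted as informative exactly when $\nu_A$ puts weight outside $D_A$.

\begin{theorem}\label{marginal}
Let $\Omega$ be finite and $v$ known.
\begin{enumerate}[(i)]
\item Marginal data are consistent with a state-independent sender if and only
if they have an obedient completion and satisfy marginal NCS. This can be
decided in polynomial time.
\item For an unrestricted sender, deciding consistency of marginal data is
NP-complete, even with two equally likely states and menus of at most three
actions.
\end{enumerate}
\end{theorem}

The hardness comes from (\ref{interior}). A default must be chosen at an
endpoint of its cell, but marginal data need not reveal which endpoint. These
binary choices must then be coordinated across menus.

\section{Conclusion}

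A large state space is no obstacle to testing Bayesian persuasion with
state-dependent data. With a known receiver, the test extends to any state
space and is polynomial on finite ones. With an unknown receiver, it remains
polynomial in the number of states when the number of actions is fixed. The
difficulty comes from many actions linked through overlapping menus, and it is
already present with two states.

Some questions remain. The exponent in Theorem \ref{unknown} grows quickly with
$|X|$, and I make no claim that the algorithm is practical. The datasets in
Theorem \ref{universal} rely on exact indifferences, so approximate tests may
behave differently. I also do not classify the case in which the data are
marginal and the receiver is unknown at the same time.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abrahamsen, M., A. Adamaszek, and T. Miltzow. 2018. ``The Art Gallery
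Problem is $\ER$-complete.'' \emph{Proc.\ STOC}. arXiv:1704.06969.
\item Afriat, S. 1967. ``The Construction of Utility Functions from
Expenditure Data.'' \emph{International Economic Review} 8.
\item Ahuja, R., and J. Orlin. 2001. ``Inverse Optimization.''
\emph{Operations Research} 49.
\item Basu, S., R. Pollack, and M.-F. Roy. 2006. \emph{Algorithms in Real
Algebraic Geometry}, 2nd ed. Springer.
\item Bergemann, D., and S. Morris. 2016. ``Bayes Correlated Equilibrium and
the Comparison of Information Structures in Games.'' \emph{Theoretical
Economics} 11.
\item Brown, D., and R. Matzkin. 1996. ``Testable Restrictions on the
Equilibrium Manifold.'' \emph{Econometrica} 64.
\item Caplin, A., and M. Dean. 2015. ``Revealed Preference, Rational
Inattention, and Costly Information Acquisition.'' \emph{American Economic
Review} 105.
\item Caplin, A., and D. Martin. 2015. ``A Testable Theory of Imperfect
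Perception.'' \emph{Economic Journal} 125.
\item Cherchye, L., T. Demuynck, and B. De Rock. 2011. ``Testable Implications
of General Equilibrium Models: An Integer Programming Approach.''
\emph{Journal of Mathematical Economics} 47.
\item Denti, T. 2022. ``Posterior Separable Cost of Information.''
\emph{American Economic Review} 112.
\item Doval, L., R. Eilat, T. Liu, and Y. Zhou. 2024. ``Revealed
Information.'' arXiv:2411.13293.
\item Dughmi, S., and H. Xu. 2016. ``Algorithmic Bayesian Persuasion.''
\emph{Proc.\ STOC}.
\item Dworczak, P., and A. Kolotilin. 2019. ``The Persuasion Duality.''
arXiv:1910.11392.
\item Gale, D. 1967. ``A Geometric Duality Theorem with Economic
Applications.'' \emph{Review of Economic Studies} 34.
\item Jakobsen, A. 2021. ``An Axiomatic Model of Persuasion.''
\emph{Econometrica} 89.
\item Jakobsen, A. 2024. ``Revealed Persuasion.'' Working paper.
\item Kamenica, E., and M. Gentzkow. 2011. ``Bayesian Persuasion.''
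\emph{American Economic Review} 101.
\item Kolotilin, A. 2018. ``Optimal Information Disclosure: A Linear
Programming Approach.'' \emph{Theoretical Economics} 13.
\item Lipnowski, E., and L. Mathevet. 2017. ``Simplifying Bayesian
Persuasion.'' Working paper.
\item Mensch, J. 2025. ``Revealed Bayesian Persuasion.'' arXiv:2504.01829,
version of May 2026.
\item Mn\"ev, N. 1988. ``The Universality Theorems on the Classification
Problem of Configuration Varieties and Convex Polytopes Varieties.''
\emph{Lecture Notes in Mathematics} 1346.
\item Rehbeck, J. 2023. ``Revealed Bayesian Expected Utility with Limited
Data.'' \emph{Journal of Economic Behavior and Organization} 207.
\item Renegar, J. 1992. ``On the Computational Complexity and Geometry of the
First-Order Theory of the Reals,'' Parts I--III. \emph{Journal of Symbolic
Computation} 13.
\item Schaefer, T. 1978. ``The Complexity of Satisfiability Problems.''
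\emph{Proc.\ STOC}.
\item Talla Nobibon, F., L. Cherchye, Y. Crama, T. Demuynck, B. De Rock, and
F. Spieksma. 2016. ``Revealed Preference Tests of Collectively Rational
Consumption Behavior: Formulations and Algorithms.'' \emph{Operations
Research} 64.
\end{list}}

\appendix
\section*{Appendix: Proofs}

\section{Proofs from Section \ref{secknown}}

\subsection{Proof of Theorem \ref{known}(i): Necessity}

Let $u\in\U$ rationalize the data. NIAS holds by definition. Rescale so that
$|u|\leq1$, and let $\gamma>0$ be a lower bound on the gains in the finitely
many informative menus. Write $V_A=\langle u,\sigma_A\rangle$.

Fix a plan, and let $e_A=\sum_a\epsilon_A(a)$. Either $e_A=1$ and $y_A=0$, or
$y_A/(1-e_A)$ is an obedient rule. In both cases
$\langle u,y_A\rangle\leq(1-e_A)V_A$. Also,
$\sum_a\epsilon_A(a)\E[u(a,\omega)]\leq e_A(V_A-\gamma)$. Summing over menus
gives $\langle u,\delta\rangle\leq-\gamma|\epsilon|$. Since $-u\in\U$, it
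follows that $\|\delta\|_\U\geq\gamma|\epsilon|$. $\square$

\subsection{Proof of Theorem \ref{known}(i): Sufficiency}

Assume NIAS, and NCS with constant $\gamma$. In $L^1(\Omega;\R^X)\times\R$, let
$G$ be the set of pairs $(\delta,\gamma|\epsilon|)$ generated by plans, and let
$H=\{(f,r):r>\|f\|_\U\}$. Both sets are convex, and NCS makes them disjoint.
The set $H$ is open, because $\|\cdot\|_\U$ is a seminorm bounded by the $L^1$
norm.

By the Hahn--Banach theorem, there are a bounded $u$ and numbers $c,c'$ such
that $\langle u,f\rangle+cr$ is at most $c'$ on $G$ and exceeds $c'$ on $H$.
The origin lies in $G$ by NIAS, and in the closure of $H$, so $c'=0$. Since
$(0,1)\in H$, we have $c>0$; normalize $c=1$. The inequality on $H$ then gives
$|\langle u,f\rangle|\leq\|f\|_\U$ for all $f$. Hence $|u|\leq1$. If $\U$ is
finite-dimensional, the same inequality shows that $\langle u,\cdot\rangle$
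vanishes on the common kernel of the functionals in $\U$, so $u\in\U$.

The inequality on $G$ says that
$\langle u,\delta\rangle\leq-\gamma|\epsilon|$ for every plan. Consider plans
that follow the data outside a single menu $A$. Using an obedient rule $\rho$
in $A$ gives $\langle u,\rho\rangle\leq\langle u,\sigma_A\rangle$. If $A$ is
informative and $a\in D_A$, setting $\epsilon_A(a)=1$ gives
$\E[u(a,\omega)]\leq\langle u,\sigma_A\rangle-\gamma$. $\square$

\subsection{Proof of Theorem \ref{known}(ii)}

A plan with $\|\delta\|_\U=0<|\epsilon|$ violates NCS. For the converse, let
$\Pi$ be the orthogonal projection onto $\U$ under
$\langle\cdot,\cdot\rangle$. Then $\|\delta\|_\U=\|\Pi\delta\|_\U$, and
$\|\cdot\|_\U$ is a norm on $\U$. The plans form a polytope, so the pairs
$(\Pi\delta,|\epsilon|)$ do too. Their nonnegative multiples form a finitely
generated cone, which is closed. If NCS fails, there are plans with
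$|\epsilon_n|>0$ and $\Pi\delta_n/|\epsilon_n|\to0$. So $(0,1)$ belongs to the
cone, and some plan has $\Pi\delta=0$ and $|\epsilon|>0$.

To test NCS, maximize $|\epsilon|$ over plans subject to
$\langle u,\delta\rangle=0$ for each $u$ in the basis of $\U$. This linear
program has polynomial size, and under NIAS its value is zero exactly when NCS
holds. $\square$

\section{Proofs from Section \ref{secunknown}}

\subsection{Proof of Theorem \ref{unknown}}

For the table generated by $(u,v)$, condition (a) of admissibility is obedience
together with complementary slackness. Condition (b) says that the gain is
positive in informative menus. So, by Lemma \ref{dual}(ii), the dataset is
consistent if and only if some admissible $(\mu,t)$ satisfies
\[
t\in\sum_\omega L_\omega Z_\omega(\mu).
\]
When all its summands are nonempty, this sum is a closed convex polyhedron with
support function $\sum_\omega h_\omega(\mu,\cdot)$. Membership in it is then
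equivalent to (\ref{ssp}). This proves the characterization.

For the algorithm, I use the following facts (Renegar, 1992; Basu et al., 2006,
Chapters 13--14). Fix the number of real variables. Then one can list all sign
patterns attained by a given family of rational polynomials. One can also
decide any first-order sentence built from inequalities between such
polynomials. Both tasks take time polynomial in the length of the input and
the degrees.

Fix $|X|$. There are at most $2^{|X|}$ menus, so $(\mu,t,q)$ has bounded
dimension. Writing $\zeta$ as a difference of nonnegative vectors, we have
\[
h_\omega(\mu,q)=\sup\{c_\omega^\top x:\ M_\omega x\leq b_\omega,\ x\geq0\},
\qquad x\in\R^{4|X|},
\]
where all coefficients are affine in $(\mu,q)$. The matrix
\[
\begin{pmatrix}M_\omega&b_\omega\\ c_\omega^\top&0\end{pmatrix}
\]
has $4|X|+1$ columns. It therefore has polynomially many minors, each a
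polynomial of bounded degree in $(\mu,q)$. List the sign patterns attained by
the minors of all $N$ matrices together.

Add slack variables to each program. Its bases correspond to the nonsingular
square submatrices of $M_\omega$, including the empty one, whose determinant is
$1$. By Cramer's rule, the basic variables, reduced costs, and objective value
at a basis are, up to known signs, ratios of the listed minors. A sign pattern
thus determines which bases are primal feasible and which are dual feasible.
The program is feasible exactly when some basis is primal feasible. Its value
is finite exactly when some basis is both primal and dual feasible, and any
such basis attains the value.

For each pattern, inspecting the polynomially many bases therefore puts us in
one of three cases.
\begin{enumerate}
\item Some $Z_\omega(\mu)$ is empty, and the requirement in SSP fails.
\item All are nonempty and some $h_\omega$ is infinite, so (\ref{ssp}) holds at
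this $q$.
\item Each $h_\omega$ equals a fixed ratio of minors, whose denominator has a
known sign.
\end{enumerate}
In the third case, clearing denominators turns (\ref{ssp}) into one polynomial
inequality of degree $O(N)$. Since the number of variables is bounded, this
polynomial has polynomially many coefficients, each of polynomial length, and
can be computed in polynomial time.

SSP now reads as follows. There is an admissible $(\mu,t)$ such that, for all
$q$, the pair $(\mu,q)$ has one of the listed patterns and meets that pattern's
requirement. This sentence has a bounded number of variables, and polynomial
length and degree. It can therefore be decided in polynomial time. $\square$

\subsection{Proof of Theorem \ref{universal}}

I use the coordinates of Section \ref{examples}. Choosing actions $a$ at
posteriors $z_a$ with probabilities $\pi_a$, where $\sum_a\pi_az_a=0$, means
using the rule $\sigma(a|\omega)=\pi_a(1+\omega z_a)$.

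A \emph{bounded system} has variables $\xi_1,\dots,\xi_n$, the constant
$\xi_0=1$, and finitely many constraints of the forms
\[
\sum_{i=0}^nc_i\xi_i\geq0\quad(c_i\in\mathbb{Q}),\qquad\qquad
\frac{\xi_i}{\xi_j}\geq\frac{\xi_k}{\xi_l}.
\]
Its linear constraints must include $\frac12\leq\xi_i\leq2$ for all $i$. Such a
system can express $\xi_i\xi_j=\xi_k$, by writing $\xi_i/\xi_0=\xi_k/\xi_j$ as
two inequalities.

\begin{lemma}\label{encode}
From a bounded system, one can construct in polynomial time a dataset, actions
$o,a_0,\dots,a_n$, and a payoff $u^*$ with all the properties in Theorem
\ref{universal}(i), where $S$ is replaced by the solution set of the system.
\end{lemma}

\begin{proof}
Steps 1 and 2 build a \emph{core} dataset that works when the sender is known
to be $u^*$. Steps 3--5 remove the need for that knowledge. Each menu below is
introduced with a new action, and no menu occurs twice.

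Core actions are either \emph{ordinary}, with $u^*\in\{-32,-1,0,1\}$, or
\emph{links}, with $u^*=2$. Ordinary actions have $u^*=0$ unless stated
otherwise. Begin with an ordinary action $o$. Subtracting a common affine
function from all $v_a$ does not affect obedience, so normalize $v_o=0$.

\medskip\noindent\emph{Step 1: Linear equations.}
To \emph{impose} a condition on $v$ means to add actions and menus with the
following property. Given $u^*$, the DM's payoffs from the new actions can be
chosen to rationalize the new menus if and only if the condition holds. I claim
that one can impose any homogeneous rational linear equation in the intercepts
and slopes of the ordinary actions' payoffs $v_a$.

Let $a\neq b$ be ordinary and let $z\in(0,1)$ be rational. To \emph{link} $a$
and $b$ at $z$, add a new link $s$ and the observations $T(a,s,z)$ and
$T(b,s,z)$. By (\ref{tie}), these require $v_a(z)=v_s(z)=v_b(z)$. Conversely,
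if $v_a(z)=v_b(z)$, any sufficiently steep increasing $v_s$ through that point
rationalizes both. So linking imposes $v_a(z)=v_b(z)$.

Say that an ordinary action $a$ \emph{stores} the quantity $v_a(z)$ at $z$. The
action $o$ stores zero everywhere. Suppose $x$ is stored at $z$ and $x'$ at
$z'\neq z$. Add an ordinary action and link it to the two storing actions, at
$z$ and $z'$ respectively. Its payoff must be the line through $(z,x)$ and
$(z',x')$, and no earlier payoff is restricted. This gives two operations.
\begin{itemize}
\item \emph{Scaling.} Given $z''\neq z$ and a rational $c>0$, take $x'=0$ and
$z'=(z''+cz)/(1+c)$. The new action stores $-cx$ at $z''$. Two or three such
moves among the points $\frac14,\frac12,\frac34$ store any nonzero rational
multiple of $x$ at any one of those points.
\item \emph{Addition.} Store $2x$ at $\frac14$ and $2x'$ at $\frac34$. The line
through them stores $x+x'$ at $\frac12$.
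\end{itemize}
The intercept and slope of $v_a$ are rational combinations of $v_a(\frac14)$
and $v_a(\frac34)$. So the left side of a nontrivial equation can be stored by
a new action at $\frac12$. Linking that action to $o$ at $\frac12$ imposes the
equation. This takes a bounded number of menus per term, with probabilities of
polynomial length.

\medskip\noindent\emph{Step 2: The system.}
Add an ordinary action $e$ with $u^*_e=1$, and the observation
$T(o,e,\frac12)$. By (\ref{tie}), this is rationalized exactly when $v_e$ is a
positive multiple of $z-\frac12$. Add ordinary actions $a_0,\dots,a_n$. Impose
that each $v_{a_i}$ is constant, and that $v_{a_0}$ equals the slope of $v_e$.
Rescale $v$ so that this slope is $1$, and write $\xi_i$ for the constant
$v_{a_i}$. Then $\xi_0=1$ and $\xi_i=\theta_i(v)$.

For each linear constraint, add an ordinary action $b$ with $u_b^*=1$, and
impose that $v_b$ is the constant $\sum_ic_i\xi_i$. Add the menu $\{b,o\}$,
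from which $b$ is always chosen. This is the sender's first best, so it is
rationalized exactly when it is obedient, that is, when $\sum_ic_i\xi_i\geq0$.
In particular, all $\xi_i$ must lie in $[\frac12,2]$.

For each constraint $\xi_i/\xi_j\geq\xi_k/\xi_l$, add ordinary actions $a,b,d$
with sender payoffs $-32,-1,1$, respectively. Impose
\[
v_b(z)=-\xi_0z,\qquad v_a(z)=v_b(z)-(8\xi_lz+\xi_k),\qquad
v_d(z)=8\xi_jz-\xi_i.
\]
These are homogeneous linear equations in intercepts and slopes. Add the menu
$\{a,b,o,d\}$, from which $o$ is always chosen. The slopes of $v$ increase
strictly in the order $a,b,o,d$. Consecutive lines cross at $-\alpha$, $0$, and
$\beta$, where
\[
\alpha=\frac{\xi_k}{8\xi_l},\qquad\beta=\frac{\xi_i}{8\xi_j},\qquad
\alpha,\beta\in[\tfrac1{32},\tfrac12].
\]
The cells are therefore those of Example 2, and the menu is rationalized
exactly when $\beta\geq\alpha$. This is the desired constraint.

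This completes the core. If $(u^*,v)$ rationalizes it, then
$\bar v(a_0)>\bar v(o)$ and $\theta(v)$ solves the system. Conversely, every
solution arises from such a $v$.

\medskip\noindent\emph{Step 3: Menus that measure the sender's payoffs.}
Let
\[
\lambda_1(z)=60z-40,\qquad\lambda_2(z)=64z-36.
\]
Add actions $r_0,r_1,r_2$ with $u^*$ equal to $-100,-70,-68$, respectively. Then
$\lambda_j(-1)=u^*_{r_0}$ and $\lambda_j(-\frac12)=u^*_{r_j}$ for $j=1,2$. For
each core action $a$, define $z_{a,j}$ by $\lambda_j(z_{a,j})=u^*_a$. Since
$-32\leq u^*_a\leq2$, both points lie in $(0,1)$. They are distinct, because
$\lambda_1$ and $\lambda_2$ agree only at $-1$.

For each core action $a$ and each $j$, add a new action $g$ with $u^*_g=-100$,
and the menu $\{r_0,r_j,g,a\}$. In this menu, $r_0,r_j,a$ are chosen at
posteriors $-1,-\frac12,z_{a,j}$, with probabilities proportional to
$z_{a,j},2z_{a,j},2$. These posteriors average to zero. The dataset is now
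complete.

\medskip\noindent\emph{Step 4: Property (b).}
Let $(u^*,v)$ rationalize the core. Extend $v$ by setting
\[
v_{r_1}(z)=v_{r_2}(z)=-K(z+\tfrac14),\qquad
v_{r_0}(z)=v_{r_1}(z)-(z+\tfrac12),
\]
and $v_g(z)=v_a(z)-(z-z_{a,j})$ for the action $g$ that belongs to $(a,j)$. As
$K\to\infty$, the crossing point $\tau$ of $v_{r_j}$ and $v_g$ tends to
$-\frac14$. So for large $K$, in each of the finitely many new menus, the
slopes increase strictly in the order $r_0,r_j,g,a$, and the cells are
\[
[-1,-\tfrac12],\quad[-\tfrac12,\tau],\quad[\tau,z_{a,j}],\quad[z_{a,j},1],
\qquad\text{with }-\tfrac12<\tau<0.
\]
Each chosen action is chosen at the left endpoint of its cell, where its sender
payoff equals $\lambda_j$. Since $\lambda_j$ is increasing and at least
$-100=u^*_g$, it is a certificate. The only default is $g$, and
$u_g^*<\lambda_j(0)$. So $(u^*,v)$ rationalizes the whole dataset.

\medskip\noindent\emph{Step 5: Property (a).}
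Let $(u,v)$ be any rationalizing pair, with $u$ possibly state-dependent. A
certificate for the menu $(a,j)$ takes the value $u_{r_0}(-1)$ at $-1$ and the
value $u_{r_j}(-\frac12)$ at $-\frac12$. It is therefore a line $\ell_j$ that
does not depend on $a$. The difference $\ell_2-\ell_1$ vanishes at $-1$, so it
equals $\kappa(\lambda_2-\lambda_1)$ for some real $\kappa$. Hence
$\ell_j=\kappa\lambda_j+w$ for a single affine function $w$. For each core
action $a$,
\[
u_a(z_{a,j})=\ell_j(z_{a,j})=\kappa u_a^*+w(z_{a,j}),\qquad j=1,2.
\]
The two points are distinct, so $u_a=\kappa u^*_a+w$ identically.

Subtracting $w$ changes the sender's payoff from every rule by the same amount.
Thus $(\kappa u^*,v)$ rationalizes the core. Applying (\ref{tie}) to
$T(o,e,\frac12)$ gives $\kappa>0$. So $(u^*,v)$ rationalizes the core, and
Step 2 yields (a).
\end{proof}

\noindent\emph{Part (i).} Write
$S=\bigcup_l\{\theta\in[1,2]^k:P_{lj}(\theta)\geq0\ \forall j\}$. Introduce
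variables $s_l\in[1,2]$. Then $S$ is the projection of the set defined by
\[
\sum_l(s_l-1)\geq1,\qquad(s_l-1)P_{lj}(\theta)\geq0\quad\forall l,j.
\]
Let $D\geq1$ bound the degrees of these inequalities. For each variable $x$
among the $\theta_i$ and $s_l$, add a variable $\eta_x=1+(x-1)/(2D)$. Every
monomial of degree at most $D$ in the $\eta_x$ lies between $1$ and
$(1+\frac1{2D})^D<2$. Add a variable for each such monomial, defined by product
equations. The polynomial inequalities are linear in these variables. We obtain
a bounded system whose solution set projects onto $S$. Apply Lemma
\ref{encode}, listing $\theta_1,\dots,\theta_k$ as the first variables.

\medskip
\noindent\emph{Part (ii).} Obedience, Lemma \ref{dual}(ii), and positivity of
the gains form a Boolean combination of polynomial inequalities in $(u,v,\mu)$,
of polynomial size. So each version of the problem lies in $\ER$.

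Abrahamsen et al.\ (2018, Theorem 7 of the arXiv version) prove that the
following problem is $\ER$-complete: decide whether a system of equations of
the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in
$[\frac12,2]$. Each instance is a bounded system. If it has a solution, the
dataset of Lemma \ref{encode} is rationalized with the state-independent sender
$u^*$. If it has none, that dataset is not rationalized with any sender. This
proves hardness for all three versions. $\square$

\subsection{Proof of Proposition \ref{single}}

Suppose the dataset is consistent, and write a certificate as
$p\mapsto\lambda\cdot p$. The equalities hold by Lemma \ref{dual}. Each
degenerate belief lies in some cell, which gives the inequalities.

Conversely, take $\lambda$ as in the statement. Let $B$ consist of the chosen
actions and one minimizer of $u$ on $A$. Let $c_1<\dots<c_m$ be the values of
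$u$ on $B$, and put $c_{m+1}=\infty$. For $a\in B$ with $u(a)=c_k$, define
\[
v(a,\omega)=\sum_{l=2}^k(\lambda(\omega)-c_l).
\]
Make all other actions strictly dominated. The increments
$\lambda\cdot p-c_l$ decrease in $l$, and $\lambda\cdot p\geq c_1$ for every
belief $p$. So the cell of $a$ is $\{p:c_k\leq\lambda\cdot p\leq c_{k+1}\}$.
Hence $\sigma_A$ is obedient and $\lambda$ is a certificate.

Any default $b$ lies in $B$ and satisfies
$u(b)\leq\lambda\cdot p_0=\langle u,\sigma_A\rangle$. If $b$ is chosen, the
inequality is strict by assumption. Otherwise $b$ minimizes $u$, and equality
would force every chosen action to pay $\langle u,\sigma_A\rangle$, which is
also excluded. So the gain is positive. $\square$

\section{Proofs from Section \ref{secmarginal}}

\subsection{Proof of Theorem \ref{marginal}(i)}

An obedient constant rule uses only defaults. So in any obedient completion,
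each menu where $\nu_A$ puts weight outside $D_A$ is informative. If some
completion is consistent, it satisfies NCS by Theorem \ref{known}. Marginal NCS
then follows, as it concerns a subset of the same plans.

Conversely, take an obedient completion. Wherever $\nu_A$ is supported on
$D_A$, replace $\sigma_A$ by the constant rule $\nu_A$. The result is still
obedient, and for it NCS coincides with marginal NCS. Theorem \ref{known} gives
consistency. Finding an obedient completion is a linear program, so the whole
test takes polynomial time. $\square$

\subsection{Proof of Theorem \ref{marginal}(ii)}

\noindent\emph{Membership in NP.} Suppose $u$ rationalizes a completion
$\sigma$. Consider the obedient completions that vanish wherever $\sigma$ does,
bind every constraint (\ref{obey}) that $\sigma$ binds, and are constant in
every menu where $\sigma$ is. They form a nonempty rational polytope. By Lemma
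\ref{dual}(ii), each of them is optimal for $u$, with the same multipliers as
$\sigma$. Each therefore has the same gains and is rationalized by $u$. A
vertex of this polytope has polynomial length, and Theorem \ref{known} verifies
its consistency in polynomial time.

\medskip\noindent\emph{Probes.} For hardness, use the coordinates of Section
\ref{examples}. A \emph{low probe} is an action $s$ with $v_s(z)=10z-5$, and
its \emph{reading} is $[s]=u_s(-1)$. A \emph{high probe} has $v_s(z)=-10z-5$ and
reading $[s]=u_s(1)$. A \emph{triple} with parameter
$\tau\in\{\frac13,\frac35\}$ consists of actions $l,m,r$ with
\[
v_l(z)=-z-\tau,\qquad v_m(z)=0,\qquad v_r(z)=z-\tau.
\]
To \emph{attach} a member $a$ of a triple to a probe $s$, add the menu
$\{a,s\}$ with $\nu(s)=\frac35$. I claim that $u$ rationalizes a completion of
this menu if and only if $u_a=u_s$ in the state that the probe reads, and
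$u_a<u_s$ in the other state.

By symmetry, take a low probe. The cells of $a$ and $s$ are $[-1,\hat z]$ and
$[\hat z,1]$, with $0<\hat z<\frac23$. Any obedient completion is informative.
In a rationalized one, the default $a$ is thus chosen at an endpoint of its
cell. This endpoint must be $-1$, since the posteriors average to zero. Then
$s$ is chosen at $\frac23$, and (\ref{interior}) gives $\lambda=u_s$. So
$u_a(-1)=u_s(-1)$, and a positive gain means $u_a(0)<u_s(0)$. Conversely, under
these two conditions $u_s$ is a certificate for this completion and the gain is
positive. This proves the claim.

\medskip\noindent\emph{A piecewise linear relation.} For $k\in\{2,4\}$, define
\[
f_k(y)=\begin{cases}-ky,&y>0,\\ -y/k,&y<0.\end{cases}
\]
Let $P,Q$ be high probes and $P',Q'$ low probes. Take a new triple with
$\tau=(k-1)/(k+1)$. Attach $m$ to $P$ and $P'$, and attach each of $l$ and $r$
to $Q$ and $Q'$. Add the menu $\{l,m,r\}$ with frequencies
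$(\frac25,\frac15,\frac25)$. The attachments force $u_l=u_r$. They also force
$w=u_m-u_l$ to satisfy $w(1)=[P]-[Q]$ and $w(-1)=[P']-[Q']$.

In a rationalized completion of $\{l,m,r\}$, the actions $l$ and $r$ are chosen
at distinct posteriors, so $\lambda=u_l$. The default $m$ is chosen at $\tau$
or $-\tau$. The function $w$ vanishes there and is negative at $0$. Hence
\[
w(z)=c(z-\tau)\quad\text{or}\quad w(z)=-c(z+\tau),\qquad\text{for some }c>0.
\]
Conversely, in the first case the posteriors $(-1,\tau,1-\tau/2)$ give an
obedient completion with certificate $u_l$ and positive gain. The second case
is its mirror image. Since $k=(1+\tau)/(1-\tau)$, the two cases together are
equivalent to
\begin{equation}\label{kink}
[P]\neq[Q],\qquad[P']-[Q']=f_k([P]-[Q]).
\end{equation}
Now take any collection of such triples. Any readings that satisfy all their
relations (\ref{kink}) come from a rationalizing sender. Indeed, define the
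payoffs of each triple from the readings, and give each probe a sufficiently
large payoff in the state that it does not read.

Let $y$ and $y'$ each be a difference of two high-probe readings. Using two
triples that share a new pair of low probes, we can require
$f_2(y')=f_2(y)$ or, alternatively, $f_2(y')=f_4(y)$. The first requirement is
$y'=y\neq0$. The second is $y\neq0$ and $y'=g(y)$, where $g(y)=2y$ for $y>0$ and
$g(y)=y/2$ for $y<0$.

\medskip\noindent\emph{The reduction.} The following problem is NP-complete
(Schaefer, 1978). Given clauses, each consisting of three unnegated Boolean
variables, decide whether some assignment makes exactly one variable true in
each clause.

Take high probes $O$ and $E$, and high probes $P_j,Q_j$ for each variable $j$.
Write $d=[E]-[O]$ and $y_j=[P_j]-[O]$. Require
\[
[Q_j]-[O]=g(y_j),\qquad[Q_j]-[P_j]=d.
\]
These give $g(y_j)-y_j=d$ with $y_j\neq0$. The left side equals $y_j$ when
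$y_j>0$, and $-y_j/2$ when $y_j<0$. So the requirements can be met exactly when
$d>0$ and each $y_j\in\{d,-2d\}$. Call variable $j$ true when $y_j=-2d$.

For each clause $\{i,j,k\}$, take new high probes $R_1,R_2,R_3$ and require
\[
[R_1]-[R_2]=y_i,\qquad[R_2]-[R_3]=y_j,\qquad[R_3]-[R_1]=y_k.
\]
Such readings exist exactly when $y_i+y_j+y_k=0$, that is, when exactly one of
the three variables is true. The marginal data have polynomial size, and they
are consistent if and only if the required assignment exists. $\square$

\end{document}
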